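\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Vavg}{V_{\mathrm{avg}}}
\newcommand{\Vmin}{V_{\min}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Complexity of Information Design in Linear-Quadratic-Gaussian Games with Unknown Link Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the designer knows the payoffs, information design in a linear-quadratic-Gaussian game is a semi-definite program, and one scalar signal per player is optimal. We study a designer who commits to signals without knowing a list of binary parameters, such as the signs of some links, that the $n$ players observe. We assume that the interaction matrix has norm at most $\rho<1$ and set $\kappa=1/(1-\rho^2)$. Full disclosure always attains a fraction $1/\kappa$ of the optimal social welfare. We prove that in directed networks it is PSPACE-hard to approximate the optimal average or worst-case welfare within a factor $\kappa^{1-\eps}$, for every fixed $\eps\in(0,1)$, even with a scalar state and $\kappa\le n^2$. For polynomially bounded $\kappa$ we give a polynomial-space algorithm, so the approximation problem is PSPACE-complete. We also determine how large the signals must be, up to a logarithm in the exponent. Gaussian signals of dimension $n^{O(\sqrt\kappa\log(2\kappa/\eps))}$ per state variable come within $\eps$ of the optimum of any normalized quadratic objective. For large $\kappa$, some directed networks need dimension $n^{\Omega(\sqrt\kappa)}$ to reach a fixed fraction of the optimal welfare. The proofs treat the players' conditional expectations as the measurements of a prover in a quantum interactive proof.
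\end{abstract}

\section{Introduction}
An information designer influences a game by choosing what each player learns about an uncertain state \cite{BM}. Linear-quadratic-Gaussian (LQG) games are a standard setting in which this choice can be optimized for many heterogeneous players. The problem is then a semi-definite program (SDP), and it is enough to send each player one number, a recommended action \cite{Ui,MU}. Sezer, Khazaei and Eksin \cite{SKE} used the SDP to ask when a designer who values social welfare or agreement should disclose everything. They found numerically that other signals do better when payoffs are asymmetric. Such signals are tuned to the exact payoff matrix. A grid operator or a market regulator, however, fixes its reporting system in advance. It may not know whether the actions of two participants will turn out to be complements or substitutes.

In this paper, we ask how far such a designer can improve on full disclosure, and at what cost. The network depends on binary parameters. The designer commits to an information structure that does not depend on them, and the players observe them and play the equilibrium of the realized game (Section \ref{sec:model}). The game remains static, quadratic and Gaussian, with a unique equilibrium. Throughout, the interaction matrix has norm at most $\rho<1$, and $\kappa=1/(1-\rho^2)$.

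\medskip
\noindent{\bf Contributions:}
{\bf 1)} Full disclosure attains at least $1/\kappa$ of the optimal welfare (Proposition \ref{prop:full}). It is exactly optimal on average if every link has an independent uniform sign (Proposition \ref{prop:all}). These elementary facts are our benchmarks.
{\bf 2)} Iterated expectations of order $O(\sqrt\kappa\log(2\kappa/\eps))$ take the place of recommendations, with error $\eps$ (Theorem \ref{thm:upper}). For fixed $\kappa$ and $\eps$, an SDP of polynomial size finds signals that are $\eps$-optimal on average (Corollary \ref{cor:ptas}). In directed networks the resulting dimension of Gaussian signals is necessary, up to the logarithm in the exponent (Theorem \ref{thm:lower}). This lower bound needs no complexity assumption.
{\bf 3)} Our main result is that approximating the optimal welfare within $\kappa^{1-\eps}$ is PSPACE-hard (Theorem \ref{thm:hard}). This holds for directed networks with $\kappa\le n^2$ in which each parameter sets the signs of at most five links. Unless P${}={}$PSPACE, no polynomial-time algorithm improves the exponent in the guarantee of full disclosure. For undirected networks, every constant factor is PSPACE-hard if $\kappa$ may be exponentially large (Proposition \ref{prop:sym}).
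{\bf 4)} For polynomially bounded $\kappa$, the optimal value of every quadratic objective can be approximated in polynomial space (Theorem \ref{thm:space}), although near-optimal Gaussian signals may have exponential dimension.

\medskip
\noindent{\bf Other related literature:}
The closest model is that of Sezer and Eksin \cite{SE}. They apply robust optimization to the SDP of \cite{Ui} under ellipsoidal perturbations of the payoffs and obtain a tractable program for one covariance matrix. Here the uncertainty is discrete, and every realization has its own equilibrium and covariance matrix. The characterizations of optimal signals in \cite{MU,SY} take the payoffs as known. Unknown preferences of a single receiver are studied in \cite{BTXZ}. Hardness results for signaling in zero-sum and routing games \cite{Dughmi,BCKS} concern problems that are already hard when the designer knows the game.

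Several of our tools come from quantum information. We move a vector by a slowly turning sequence of projections, as in \cite{AV}. We record choices in the Fourier coefficients of hidden random bits, an idea related to \cite{Zhandry}. Our polynomial-space algorithm follows the method of the proof that QIP${}={}$PSPACE \cite{JJUW}, in the penalized two-level form of \cite{GW}. The new steps are to realize an interactive proof in a network whose every player is subject to the designer's control, and to round approximate incentive constraints to one information structure for exponentially many games.

\subsection{Notation}
For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the spectral, Frobenius and trace norms, and $\bullet$ is the Frobenius product. Random variables are vectors in $L^2$. For a tuple $a$ of them, $\|a\|^2=\sum_iE[a_i^2]$, and matrices act on tuples in the usual way. A contraction is an operator of norm at most one, and $Z^*$ is the adjoint of $Z$. We write $E_x$ for the uniform average over $\cX=\{-1,1\}^m$.

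\section{Information Design in LQG Games with an Uncertain Network}\label{sec:model}

\subsection{Linear-Quadratic-Gaussian games}
There are $n\ge2$ players. Player $i$ chooses $a_i\in\R$ and receives
\begin{equation}\label{eq:payoff}
u_i=-a_i^2+2a_i\Big(\gamma_i+\sum_{j\ne i}G_{ij}(x)a_j\Big),\qquad G(x)=G_0+\sum_{k=1}^mx_kG_k,\quad x\in\cX .
\end{equation}
The matrices $G_k$ have zero diagonal. We call $G_{ij}$ the weight of the link from $j$ to $i$. This is the payoff of \cite{SKE} with $H=I-G$, with actions scaled so that $H_{ii}=1$, and with no pure externality term. The payoff state is $\gamma=B\theta$, where $\theta$ is standard normal in $\R^d$. We normalize $\|B\|_F\le1$ and assume
\begin{equation}\label{eq:rho}
\|G(x)\|\le\rho<1\quad\text{for all }x\in\cX,\qquad \kappa:=\frac1{1-\rho^2}.
\end{equation}
Note that $1/(1-\rho)\le2\kappa$. Expanding $\|Hz-z\|^2\le\rho^2\|z\|^2$ gives
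\begin{equation}\label{eq:disc}
\kappa^{-1}\|z\|^2+\|Hz\|^2\le2\ip z{Hz},
\end{equation}
and the same holds for $H^\top$. In particular $H+H^\top$ is positive definite, as assumed in \cite{SKE,MU}.

An information structure $\zeta$ is a joint distribution of $\theta$ and arbitrary signals $\omega_1,\dots,\omega_n$. It is \emph{Gaussian of dimension $D$} if $(\theta,\omega)$ is jointly normal and each $\omega_i$ has at most $D$ coordinates. Events occur in the following order.
\begin{enumerate}
\item The designer announces $\zeta$, which cannot depend on $x$.
\item All players observe $x$.
\item The state and the signals are drawn from $\zeta$, and player $i$ observes $\omega_i$.
\item The players play a Bayesian Nash equilibrium (BNE) in square-integrable strategies.
\end{enumerate}

\subsection{Preliminaries: Information structures as projections}
Let $P_i=E[\,\cdot\mid\omega_i]$, an orthogonal projection on $L^2$, and let $P=\operatorname{diag}(P_1,\dots,P_n)$. The next lemma is standard and goes back to the Hilbert space treatment of teams \cite{Radner}.

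\begin{lemma}\label{lem:proj}
For every $\zeta$ and $x$ there is a unique BNE $a^x$. It satisfies
\begin{equation}\label{eq:bne}
a^x=P(\gamma+G(x)a^x)=\sum_{j\ge0}(PG(x))^jP\gamma,\qquad \|a^x\|\le2\kappa .
\end{equation}
Conversely, let $\cE$ be a Euclidean space with orthonormal vectors $\theta_1,\dots,\theta_d$ and subspaces $\cE_1,\dots,\cE_n$. Some Gaussian structure of dimension $\max_i\dim\cE_i$ realizes $\cE$ as a subspace of $L^2$ on which $P_i$ is the projection onto $\cE_i$.
\end{lemma}
\begin{proof}
The first equality is the first-order condition, and $\|PG(x)\|\le\rho$. For the converse, take a standard normal vector $\xi$ in $\cE$, identify $z\in\cE$ with $\ip z\xi$, and let $\omega_i$ be the projection of $\xi$ onto $\cE_i$.
\end{proof}

The residual $r^x=\gamma-H(x)a^x$ satisfies $Pr^x=0$. Since $Pa^x=a^x$,
\begin{equation}\label{eq:cross}
\ip{a_i^x}{r_i^y}=0\qquad\text{for all players $i$ and all }x,y\in\cX .
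\end{equation}
For $m=0$ these are the $n$ obedience constraints of \cite{Ui}. The constraints with $x\ne y$ arise because information meant for one network can also be used in another.

\subsection{Design objectives}
A quadratic objective is given by a symmetric $2n\times2n$ matrix $F$, normalized so that $\|F\|\le1$. Put $f(a,\gamma)=\ip{(a,\gamma)}{F(a,\gamma)}$ and $w(\zeta,x)=f(a^x,\gamma)$. No disclosure gives $w=0$, so $w$ measures the gain from information. We consider the average and worst-case values
\[
\Vavg=\sup_\zeta E_x\,w(\zeta,x),\qquad \Vmin=\sup_\zeta\min_xw(\zeta,x)\le\Vavg .
\]
Since $\|(a^x,\gamma)\|\le3\kappa$, we have $|w|\le9\kappa^2$. Moreover, every $(z,\gamma')$ within distance $\Delta$ of $(a^x,\gamma)$ satisfies
\begin{equation}\label{eq:lip}
|w(\zeta,x)-f(z,\gamma')|\le6\kappa\Delta+\Delta^2 .
\end{equation}

\begin{example}[Social welfare]
By \eqref{eq:bne}, $E[u_i]=E[a_i^2]$ in equilibrium. The sum of expected payoffs is therefore $w=\|a^x\|^2$, as in \cite{MU}. This is what we call welfare.
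\end{example}

\begin{example}[The objectives of \cite{SKE}]\label{ex:ske}
The welfare matrix $F^W$ of \cite{SKE} represents $2\ip a\gamma-\ip a{Ha}$, which gives each cross term half the weight it has in $\sum_iu_i$. Its equilibrium value is $\ip{a^x}\gamma$. The agreement objective is $-\sum_i\|a_i-\bar a\|^2$, where $\bar a$ is the mean action.
\end{example}

In computational statements, the input consists of the rational data $G_0,\dots,G_m,B,F,\rho$.

\section{Full Information Disclosure}
Full disclosure requires no knowledge of the network. Its equilibrium is $H(x)^{-1}\gamma$.

\begin{proposition}\label{prop:full}
For every $\zeta$ and $x$, welfare is at most $\kappa$ times the welfare of full disclosure at $x$.
\end{proposition}
\begin{proof}
Let $a=a^x\neq0$ and $\hat a=H^{-1}\gamma$. By \eqref{eq:cross}, $\ip a{Ha}=\ip a\gamma=\ip{H^\top a}{\hat a}$. Inequality \eqref{eq:disc} for $H^\top$ gives
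\[
\kappa^{-1/2}\|a\|\,\|H^\top a\|\le\ip a{Ha}\le\|H^\top a\|\,\|\hat a\| .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:all}
Assume $G_{ij}(x)=g_{ij}x_{ij}$, with a separate parameter for each ordered pair. Then full disclosure maximizes average welfare.
\end{proposition}
\begin{proof}
Truncate the series \eqref{eq:bne} and expand $E_x\|a_i^x\|^2$ over pairs of walks that end at $i$. A pair contributes only if the two walks together use every link an even number of times. Its coefficient is then a product of squares, and by parity of degrees the walks start at the same player $j$. The coefficient multiplies $\ip{A\gamma_j}{A'\gamma_j}$, where $A,A'$ are products of projections. This is at most $\|\gamma_j\|^2$, with equality under full disclosure. Now pass to the limit.
\end{proof}

The design problem is thus an SDP if all signs are known, and average welfare has an explicit maximizer if all signs are independent and uniform. The rest of the paper concerns the cases in between.

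\section{The Dimension of Near-Optimal Signals}

\subsection{Iterated expectations suffice}
A \emph{word} is a sequence $\pi=i_1\cdots i_l$ of players in which adjacent entries differ. We write $i\pi$ for $\pi$ with $i$ prefixed, and set $i\pi=\pi$ if $\pi$ begins with $i$. The variable $y_{\pi,k}=P_{i_1}\cdots P_{i_l}\theta_k$ is an iterated expectation of order $l$.

\begin{theorem}\label{thm:upper}
Let $0<\eps\le1$ and $T=\lceil\sqrt\kappa\,\ln(112\kappa^{5/2}/\eps)\rceil$. For every $\zeta$ there is a Gaussian structure $\zeta'$ of dimension $dn^T$ such that $|w(\zeta,x)-w(\zeta',x)|\le\eps$ for all $x$ and all objectives with $\|F\|\le1$.
\end{theorem}
\begin{proof}
The vectors $y_{\pi,k}$ with $|\pi|\le T$ satisfy
\begin{equation}\label{eq:gram}
\ip{y_{\emptyset,k}}{y_{\emptyset,l}}=\delta_{kl},\qquad
\ip{y_{i\pi,k}}{y_{\pi',l}-y_{i\pi',l}}=0\quad(|\pi|,|\pi'|<T).
\end{equation}
Given any vectors satisfying \eqref{eq:gram}, let $\cE_i=\operatorname{span}\{y_{i\pi,k}:|\pi|<T,\ k\le d\}$. The projection onto $\cE_i$ maps $y_{\pi',l}$ to $y_{i\pi',l}$ whenever $|\pi'|<T$. Lemma \ref{lem:proj} therefore gives a Gaussian $\zeta'$ of dimension $dn^T$ whose iterated expectations of order at most $T$ have the same Gram matrix.

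We next approximate the equilibrium by these expectations, using Peaceman--Rachford splitting \cite{LM}. Fix $x$ and put $t=\kappa^{-1/2}$ and $C=(tI-H)(tI+H)^{-1}$. We have
\[
\|(tI\mp H)z\|^2=t^2\|z\|^2+\|Hz\|^2\mp2t\ip z{Hz}.
\]
By \eqref{eq:disc}, $\|C\|^2\le(1-t)/(1+t)\le e^{-2t}$ and $\|(tI+H)^{-1}\|\le1/t$. Let $v=ta-r$. Then $a=(tI+H)^{-1}(v+\gamma)$ and $ta+r=Cv+(I+C)\gamma$. Since $Pa=a$ and $Pr=0$,
\[
v=(2P-I)\big(Cv+(I+C)\gamma\big).
\]
The operator $2P-I$ is an isometry, and $\|v\|\le3\|a\|+\|\gamma\|\le8\kappa$. Iterate this equation $T$ times from zero to obtain $v_T$, and let $a_T=(tI+H)^{-1}(v_T+\gamma)$. Then
\[
\|a-a_T\|\le8\kappa^{3/2}e^{-tT}\le\eps/(14\kappa).
\]
By \eqref{eq:lip}, $f(a_T,\gamma)$ is within $\eps/2$ of $w$. Each entry of $a_T$ is a linear combination of the $y_{\pi,k}$ with $|\pi|\le T$, and its coefficients do not depend on the information structure. Hence $f(a_T,\gamma)$ is the same under $\zeta$ and $\zeta'$.
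\end{proof}

Under $\zeta'$, the signal of a player is a list of its iterated expectations. Their Gram matrix is a moment matrix of the kind used for quantum correlations in \cite{NPA}, and it can be optimized directly.

\begin{corollary}\label{cor:ptas}
For fixed $\rho$ and $\eps$, a Gaussian structure with average value at least $\Vavg-\eps$ can be computed in polynomial time.
\end{corollary}
\begin{proof}
Truncate \eqref{eq:bne} after a constant number $T$ of terms, so that $w$ changes by at most $\eps/4$. The truncated average value is linear in the Gram matrix $Y$ of the $y_{\pi,k}$. Its coefficients are averages of polynomials in $x$ of constant degree. By the first paragraph of the preceding proof, the attainable $Y$ are the positive semi-definite matrices satisfying \eqref{eq:gram}.

This SDP has polynomial size and a bounded feasible set. It also has a positive definite rational feasible point of polynomial size. To obtain one, let the generators $g_i$ of the free product of $n$ groups of order two act on $d$ copies of the regular representation. Take $P_i=(I+g_i)/2$, and let $\theta_k$ be the identity element in copy $k$. The ellipsoid method thus finds a feasible $Y$ within $\eps/2$ of the optimum.
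\end{proof}

\subsection{Exponential dimension is necessary}

\begin{theorem}\label{thm:lower}
Let $T\ge1$ be an integer, $K\ge4$ a power of $4$, and $\kappa\ge108T^2$. There is a directed network with $n\le54KT^2$ and $d=1$, in which each parameter is the sign of a single link, such that for welfare:
\begin{enumerate}
\item[(a)] $\Vmin\ge\kappa/144$;
\item[(b)] if $\zeta$ is Gaussian of dimension $D$, or each signal takes at most $D$ values, then
\[
E_x\,w(\zeta,x)\le54T^2+4\kappa D/K^T .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Fix $\alpha\in(0,1)$ and let $\kappa$ be large. Take $K\ge\kappa$ and the largest $T$ with $54T^2\le\alpha\kappa/288$. Then $n\le K^2$, and a fraction $\alpha$ of the optimal welfare requires $D\ge\alpha K^T/1152=n^{\Omega(\sqrt\kappa)}$. This matches Theorem \ref{thm:upper} up to the logarithm.

Alternatively, fix $\eps\in(0,1)$ and take $K=4$ and $T=\lceil\kappa^{\eps/2}\rceil$. Gaussian signals of dimension up to $2^{\sqrt n/15}\le 2^T$ then attain only a fraction $O(\kappa^{\eps-1})$ of the optimum, which is barely more than full disclosure guarantees.

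\section{The Complexity of Social Welfare Maximization}

\subsection{Improving on full disclosure is PSPACE-hard}

\begin{theorem}\label{thm:hard}
Fix $\eps\in(0,1)$ and let the objective be welfare. Given an instance and a number $v\ge1$, it is PSPACE-hard to distinguish
\[
\Vmin\ge v\qquad\text{from}\qquad\Vavg\le v/\kappa^{1-\eps}.
\]
This holds for directed networks with $d=1$ and $4\le\kappa\le n^2$ in which the magnitudes of all links are known and each parameter sets the signs of at most five links. For the objective $F^W$ of Example \ref{ex:ske}, the same holds with $\kappa^{(1-\eps)/2}$ in place of $\kappa^{1-\eps}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:hard}.
\end{proof}

The network in the proof is a long layered cycle, and its paths are the transcripts of an interactive proof. By choosing signals, the designer steers the effect of a shock along these paths and so makes the prover's moves. The link weights split the effect evenly at the verifier's moves. An inconsistent or losing transcript picks up a sign of mean zero. The shock returns almost intact, and is amplified by the cycle, if the prover can always win. It dies out under every information structure if the prover usually loses.

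\begin{remark}
Only one player is exposed to $\theta$ in these instances. Giving all others a loading $\delta$ changes the equilibrium by at most $2\kappa\delta\sqrt n$. For small $\delta$, rescaling their actions then gives hard instances with a common payoff state and unequal $H_{ii}$, in the form used in \cite{SKE}. Also, an objective with weight $\beta$ on agreement and $1-\beta$ on welfare lies between $(1-2\beta)\|a\|^2$ and $\|a\|^2$. The gap thus persists, up to a constant factor, for each fixed $\beta<1/2$.
\end{remark}

\begin{proposition}\label{prop:sym}
Fix $c>1$ and let the objective be welfare. If no bound is placed on $\kappa$, it is PSPACE-hard to distinguish $\Vmin\ge v$ from $\Vavg\le v/c$ even when every $G(x)$ is symmetric.
\end{proposition}
\begin{proof}
See Appendix \ref{app:sym}.
\end{proof}

\subsection{Polynomial space suffices}

\begin{theorem}\label{thm:space}
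For every quadratic objective with $\|F\|\le1$, both $\Vavg$ and $\Vmin$ can be computed to additive error $\eps$ in space polynomial in the input length, $\kappa$ and $1/\eps$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:space}.
\end{proof}

The constraints \eqref{eq:cross} define an SDP of exponential size. They say that one measurement perfectly distinguishes a player's actions from its residuals. We show that when they hold approximately in trace norm, a nearly optimal distinguishing measurement \cite{Helstrom} defines a nearly optimal information structure. Polynomial accuracy in trace norm is therefore enough, and it can be reached by a parallel algorithm.

\begin{corollary}
For instances with $\kappa\le n^2$ and a given $v\ge1$, deciding whether the optimal welfare is at least $v$ or at most $v/2$ is PSPACE-complete, under both the average and the worst-case criterion.
\end{corollary}
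\begin{proof}
Combine Theorem \ref{thm:hard} for $\eps=1/2$ with Theorem \ref{thm:space} for $\eps=1/5$.
\end{proof}

\section{Conclusions}
The tractability of LQG information design depends on the designer's knowledge of the network. With binary uncertainty and interaction norm below one, the average-case problem can be approximated in polynomial time for fixed $\kappa$. For polynomially bounded $\kappa$ it is PSPACE-complete. In directed networks, neither Gaussian signals of polynomial dimension nor, unless P${}={}$PSPACE, polynomial-time algorithms improve the exponent in the $1/\kappa$ guarantee of full disclosure. Our hardness proofs do not cover undirected networks with polynomial $\kappa$, parameters that each affect a single link, or coefficients that range over intervals. These cases remain open.

\appendix
\section{Appendix}

\subsection{Layered networks}\label{app:gadgets}
In a layered network, the links from layer $\ell-1$ to layer $\ell$ form a matrix $N_\ell(x)$ of norm at most one. A \emph{section} is a layered network whose first and last layers are single players, called its input and output. Its \emph{transfer operator} is the product of the operators $P^{(\ell)}N_\ell(x)$ over all layers but the first, where $P^{(\ell)}$ collects the projections of layer $\ell$. It is a contraction. We concatenate sections by identifying an output with the next input, and their transfer operators then multiply.

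Fix positive integers $M,s$ and a power $K\ge4$ of $4$. Let $\cE_0$ have an orthonormal basis $e_h$, $h\in\{0,\dots,K-1\}^s$. Shorter strings are padded with zeros. The \emph{intended} information structures are defined through Lemma \ref{lem:proj} on $\cE=\cE_0\oplus\cE_0$. We identify $\cE_0$ with the first summand and put $\theta=e_{0\cdots0}$. Unless stated otherwise, a player's subspace is all of $\cE$.

\medskip\noindent{\bf Relays.}
A relay is a path of $2M$ links of weight one. Let $O$ be an orthogonal map of $\cE_0$ and $\phi=\pi/(2M)$. For $1\le j\le M$, give the $j$th and $(M+j)$th players after the input the respective subspaces
\[
\{\cos(j\phi)z\oplus\sin(j\phi)Oz:z\in\cE_0\},\qquad
\{\sin(j\phi)z\oplus\cos(j\phi)z:z\in\cE_0\}.
\]
Each projection advances the angle by $\phi$ and multiplies the length by $\cos\phi$. The relay thus maps $z\in\cE_0$ to $\lambda Oz$, where
\[
\lambda=\cos^{2M}\phi\ge1-\pi^2/(4M)\ge1-3/M .
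\]
We say that the relay \emph{applies} $O$.

\medskip\noindent{\bf Stages.}
Let $\Phi$ be the Sylvester--Hadamard matrix of order $K$, scaled to be orthogonal. It is symmetric, and its entries $\pm K^{-1/2}$ are rational. A stage is a section with $K$ parallel arms, each of which is assigned a set of parameters. It is either a \emph{chance} stage or a \emph{choice} stage, and consists of the following parts in order:
\begin{enumerate}
\item links of weight $K^{-1/2}$ from the input to each arm;
\item a relay on each arm;
\item one layer with matrix $I$ in a chance stage, or $\Phi$ in a choice stage;
\item on each arm, a path whose weights are its assigned parameters, padded with ones to a common length;
\item one layer with matrix $\Phi$;
\item a relay on each arm;
\item links of weight $K^{-1/2}$ from each arm to the output.
\end{enumerate}
Let $\chi_b(x)$ be the product of the parameters assigned to arm $b$.

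\begin{lemma}\label{lem:stage}
(a) Under every information structure, the transfer operator of a stage is $\sum_b\chi_b(x)Z_b$, where the $Z_b$ do not depend on $x$ and
\[
\sum_bZ_b^*Z_b\preceq I,\qquad\sum_bZ_bZ_b^*\preceq I .
\]
In a chance stage, $\sum_bZ_bZ_b^*\preceq I/K$, and hence $\|Z_b\|^2\le1/K$.

(b) Let $j\le s$, and let $\sigma$ assign a symbol to each string $h$ of length $j-1$. The relays can be set so that, for all such $h$ and all $x$, a chance stage maps $e_h$ to $\lambda^2K^{-1/2}\sum_b\chi_b(x)e_{hb}$, and a choice stage maps $e_h$ to $\lambda^2\chi_{\sigma(h)}(x)e_{h\sigma(h)}$.
\end{lemma}
\begin{proof}
(a) The signs in part 4 are scalars and commute with the projections. With the signs removed, parts 1--4 form a contraction $z\mapsto(A_bz)_b$, and parts 5--7 form a contraction $(z_b)_b\mapsto\sum_bA_b'z_b$. Thus $\sum_bA_b^*A_b\preceq I$ and $\sum_bA_b'A_b'^*\preceq I$. In a chance stage the arms do not mix before part 5, so $\|A_b\|\le K^{-1/2}$. All claims follow for $Z_b=A_b'A_b$.

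(b) Let $D_c$ multiply each basis vector with $j$th symbol $b$ by the sign $\sqrt K\Phi_{cb}$. In part 6, let arm $c$ apply $D_c$. Suppose each arm $b$ enters part 5 carrying $t_be_{hb}$ for a scalar $t_b$. Then arm $c$ leaves part 6 with
\[
\lambda\sum_b\sqrt K\,\Phi_{cb}^2\,t_be_{hb}=\lambda K^{-1/2}\sum_bt_be_{hb},
\]
and the output is $\lambda\sum_bt_be_{hb}$.

In part 2 of a chance stage, let arm $b$ apply the map that adds $b$ modulo $K$ to the $j$th symbol. This gives $t_b=\lambda K^{-1/2}\chi_b$. In a choice stage, let $S$ add $\sigma(h)$ to the $j$th symbol of each string with prefix $h$, and let arm $c$ apply $D_cS$. Arm $c$ leaves part 2 with $\lambda\Phi_{c\sigma(h)}e_{h\sigma(h)}$. Since $\Phi^2=I$, we obtain $t_{\sigma(h)}=\lambda\chi_{\sigma(h)}$ and $t_b=0$ for all other $b$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Let $s=T$ and $M=12T$, so that $\lambda^{2T}\ge1/2$. Concatenate $T$ chance stages, and assign each arm one parameter of its own. The result has $L=1+T(4M+5)\le54T^2$ layers. Multiply all weights by $\rho$. The first player has payoff state $\theta$, and all other payoff states are zero.

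Call the last player $o$, and define $\eta>0$ by $\rho=1-\eta^2$. Add players $p,q$ with
\[
G_{po}=\rho\eta,\qquad G_{pq}=\rho^2,\qquad G_{qp}=\rho .
\]
After permuting rows and columns, $G/\rho$ is a direct sum of the layer matrices, the row $(\eta,\rho)$ and the scalar $1$. As $\eta^2+\rho^2\le1$, condition \eqref{eq:rho} holds. Also $n\le K(L-1)+3\le54KT^2$ and $\kappa\le\eta^{-2}\le2\kappa$. Hence $\rho^L\ge1-L\eta^2\ge1/2$.

(a) By Lemma \ref{lem:stage}(b), the intended structure has $\|a_o\|=\rho^{L-1}\lambda^{2T}$ for every $x$. It follows that
\[
\|a_p\|=\frac{\rho\eta\|a_o\|}{1-\rho^3}\ge\frac1{12\eta},
\]
and welfare is at least $\kappa/144$.

(b) Under any structure, each layer has norm at most one, and $\|a_q\|\le\|a_p\|\le\eta\|a_o\|/(1-\rho^3)\le\|a_o\|/\eta$. So welfare is at most $L+4\kappa\|a_o\|^2$.

For a sequence $h$ of $T$ arms, let $Z_h$ and $\chi_h$ be the products of the corresponding stage operators and monomials. Then $a_o=\rho^{L-1}\sum_h\chi_h(x)Z_hP_1\theta$. The monomials $\chi_h$ are distinct and hence orthonormal. Lemma \ref{lem:stage}(a) gives $\sum_hZ_hZ_h^*\preceq K^{-T}I$. Under either hypothesis on $\zeta$, all vectors $Z_hP_1\theta$ lie in one space of dimension at most $D$. It consists of the centered linear functions of $\omega_o$ in the Gaussian case, and of all functions of $\omega_o$ in the finite case. If $(\psi_j)$ is an orthonormal basis of this space, then
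\[
E_x\|a_o\|^2\le\sum_j\sum_h\ip{Z_h^*\psi_j}{P_1\theta}^2\le\sum_j\sum_h\|Z_h^*\psi_j\|^2\le DK^{-T}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:hard}}\label{app:hard}
Every language in PSPACE has a public-coin interactive proof with perfect completeness \cite{Shamir}. We use this in the following form. An input is mapped in polynomial time to a game with a fixed sequence of moves in $\{0,1\}^2$. Each move is either chosen by a prover, who sees the earlier moves, or drawn uniformly. A circuit of two-input NAND gates decides from the moves whether the prover wins. For a yes-input, some strategy always wins. For a no-input, every strategy wins with probability at most $1/4$. By adding dummy gates, we may assume that every bit of every move feeds some gate.

\medskip\noindent{\bf Step 1: Encoding the game.}
Let $K=4$ and identify arms with $\{0,1\}^2$. Concatenate one stage for each move, a choice stage if the prover moves and a chance stage otherwise. Then append one choice stage for each gate, in topological order. An arm of a gate stage represents a claim about the gate's two inputs, and thereby about its output. Let $s$ be the total number of stages.

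Introduce one parameter for each input of each gate. That input comes from a bit of a move or from an earlier gate. Assign the parameter to the arms of the earlier stage on which this bit or gate output is $1$. Assign it also to the two arms of the gate's own stage on which the input is claimed to be $1$. Finally, assign one more parameter to the arm of the output gate on which the output is $0$. Each parameter occurs on at most five links.

Consider a sequence of arms $(h,g)$, where $h$ lists the moves and $g$ the claims. Its monomial is identically one exactly when $h$ is winning and $g$ equals the list $g(h)$ of true gate inputs. Otherwise the monomial has mean zero. The map $h\mapsto g(h)$ is injective.

Let $S_x$ be the transfer operator of these $s$ stages. For a yes-input, apply Lemma \ref{lem:stage}(b) with a winning strategy and true claims. Every monomial that occurs is one, so
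\begin{equation}\label{eq:yes1}
S_x\theta=\lambda^{2s}\psi\quad\text{for a unit vector $\psi\in\cE_0$ that does not depend on $x$.}
\end{equation}

For a no-input, take any information structure. Let $Z_h$ and $Z'_g$ be the products of the stage operators along $h$ and along $g$. Then $E_xS_x=\sum_{h\text{ winning}}Z'_{g(h)}Z_h$. By Lemma \ref{lem:stage}(a), $\sum_gZ'_gZ_g'^*\preceq I$. Together with injectivity, this gives
\[
\|E_xS_xz\|^2\le\sum_{h\text{ winning}}\|Z_hz\|^2 .
\]
We bound the right side by backward induction. The claim is that after a history with optimal winning probability $\mu$, the corresponding sum over winning continuations is at most $\mu\|z\|^2$ for every $z$. This is clear for a complete history. Let $\mu_b$ be the optimal winning probability after the next move $b$. At a prover's move, $\sum_b\mu_b\|Z_bz\|^2\le\max_b\mu_b\|z\|^2$. At a random move, $\sum_b\mu_b\|Z_bz\|^2\le\frac14\sum_b\mu_b\|z\|^2$. Both bounds follow from Lemma \ref{lem:stage}(a) and equal $\mu\|z\|^2$. Therefore
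\begin{equation}\label{eq:no1}
\|E_xS_x\|\le1/2 .
\end{equation}

\medskip\noindent{\bf Step 2: Comparison with a reference path.}
A \emph{block} is a section with two branches of equal length. The main branch consists of the stages above followed by a relay. The reference branch is a path with weights one. The input is linked to the two branches with weights $3/5$ and $4/5$, respectively, and they are linked to the output with the same weights. Put $\alpha=9/25$ and $\beta=16/25$.

For a yes-input, let the last relay apply an orthogonal map that sends $\psi$ to $\theta$. By \eqref{eq:yes1}, the block maps $\theta$ to $(\alpha\lambda^{2s+1}+\beta)\theta$.

For a no-input, the block maps $z$ to a projection of $\alpha A_xz+\beta A'z$. Here $A_x$ is $S_x$ multiplied on both sides by fixed contractions, and $A'$ is a fixed contraction. By \eqref{eq:no1},
\[
E_x\|\alpha A_xz+\beta A'z\|^2\le(\alpha^2+\beta^2+\alpha\beta)\|z\|^2\le\tfrac45\|z\|^2 .
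\]

\medskip\noindent{\bf Step 3: Repetition.}
Let $Q\ge4$ be an integer, $k=\lceil9\ln Q\rceil$ and $M=3k(2s+1)Q$. Concatenate $k$ blocks with disjoint sets of parameters, and let $U_x$ be the transfer operator. The number $L$ of layers satisfies $Q\le L=O(s^2Q\ln^2Q)$. The vector entering a block does not depend on that block's parameters, and $(4/5)^k\le Q^{-2}$. Hence
\begin{align}
\text{yes-input, intended structure:}&\quad U_x\theta=\tau\theta\ \text{ for all }x,\quad 1-1/Q\le\tau\le1;\label{eq:yes2}\\
\text{no-input, any structure:}&\quad E_x\|U_xz\|^2\le Q^{-2}\|z\|^2\ \text{ for all }z.\label{eq:no2}
\end{align}

\medskip\noindent{\bf Step 4: Closing the cycle.}
Add a link of weight one from the last player to the first, and multiply all weights by $\rho=1-1/(QL)$. The matrix $G(x)$ is block cyclic, so \eqref{eq:rho} holds. Moreover $QL/2\le\kappa\le QL\le n^2$ and
\[
1-1/Q\le\rho^L\le1-1/(2Q).
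\]
Let $\gamma_1=\theta$ and $\gamma_i=0$ for $i>1$. By \eqref{eq:bne}, the norms of the layers are nonincreasing, and
\[
a_1=P_1\theta+\rho^LP_1U_xa_1 .
\]

For a yes-input, \eqref{eq:yes2} gives $a_1=\theta/(1-\rho^L\tau)$ with $\rho^L\tau\ge1-2/Q\ge1/2$. Every layer thus has norm at least $\|a_1\|/2\ge Q/4$. For all $x$,
\[
\|a^x\|^2\ge LQ^2/16,\qquad\ip{a^x}\gamma\ge Q/2 .
\]

For a no-input, $\|a_1-P_1\theta\|\le\|U_xP_1\theta\|/(1-\rho^L)\le2Q\|U_xP_1\theta\|$. By \eqref{eq:no2}, $(E_x\|a_1\|^2)^{1/2}\le3$. Under every structure,
\[
E_x\|a^x\|^2\le9L,\qquad E_x\ip{a^x}\gamma\le3 .
\]

The gaps for the two objectives are $Q^2/144$ and $Q/6$, while $\kappa=O(s^2Q^2\ln^2Q)$. Take $Q=C_\eps s^{\lceil2/\eps\rceil}$ with a large integer constant $C_\eps$. Then $Q^2/144\ge\kappa^{1-\eps}$. The weights are rational and the construction takes polynomial time. \qed

\subsection{Proof of Proposition \ref{prop:sym}}\label{app:sym}
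Take the section from Step 3 above with $Q^2\ge144c$. Let $N(x)$ be its matrix of links, so that $\|N(x)\|\le1$, and let $o$ be its last player. Put $\delta=3^{-L-1}/Q$ and $\eta=\delta^{L+1}$. On these players let $G=\delta(N+N^\top)$. Add players $p,q$ with $G_{op}=G_{po}=\delta\eta$ and $G_{pq}=G_{qp}=1-\eta^2$. Only the first player has a nonzero payoff state, $\gamma_1=\theta$. For a real vector $z$,
\[
|z^\top Gz|\le3\delta\sum_{i\ne p,q}z_i^2+(1-\eta^2+\delta\eta^2)(z_p^2+z_q^2).
\]
So \eqref{eq:rho} holds with $\rho=1-\eta^2/2$. All numbers have polynomially many bits.

Solving \eqref{eq:bne} for $p$ and $q$ gives $a_p=\delta\eta Ra_o$, where
\[
R=\big(I-(1-\eta^2)^2P_pP_qP_p\big)^{-1}P_p,\qquad\|R\|\le\eta^{-2}.
\]
In the intended structure, $R$ acts as a scalar that is at least $\eta^{-2}/2$. The remaining actions solve $a=P(\gamma+\delta(N+N^\top+R')a)$, where $R'$ acts as $\delta\eta^2R$ on coordinate $o$ and vanishes elsewhere. The $j$th term of the series for $a$ has norm at most $(3\delta)^j$, so these players contribute at most $4$ to welfare. At $o$, the terms with $j<L-1$ vanish, and the term $j=L-1$ uses only forward links. Therefore
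\[
\|a_o-\delta^{L-1}U_xP_1\theta\|\le\frac{(3\delta)^L}{1-3\delta}\le\frac{\delta^{L-1}}Q .
\]
For a yes-input, \eqref{eq:yes2} gives $\|a_p\|\ge1/(4\delta)$, so $\Vmin\ge1/(16\delta^2)$. For a no-input, $\|a_q\|\le\|a_p\|\le(\|U_xP_1\theta\|+1/Q)/\delta$. Then \eqref{eq:no2} gives $\Vavg\le4+8/(\delta Q)^2\le9/(\delta Q)^2$. The gap is $Q^2/144\ge c$. \qed

\subsection{Proof of Theorem \ref{thm:space}}\label{app:space}
Let $0<\eps\le1$. It suffices to reach error $5\eps$. For a positive distribution $p$ on $\cX$, write $V(p)=\sup_\zeta\sum_xp_xw(\zeta,x)$.

\medskip\noindent{\bf Step 1: A penalized program.}
Let $J=\{1,\dots,d\}\cup(\cX\times\{1,\dots,n\})$. For $\Gamma\succeq0$ indexed by $J$, write the columns of $\Gamma^{1/2}$ as $\theta'_k$ and $\sqrt{p_x}\,z_i^x$. Put $\gamma'=B\theta'$ and $r^x=\gamma'-H(x)z^x$, and define
\[
\varphi(\Gamma)=\sum_xp_xf(z^x,\gamma'),\qquad
\Omega_0(\Gamma)=[\ip{\theta'_k}{\theta'_l}]_{k,l}-I,\qquad
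\Omega_i(\Gamma)=[\sqrt{p_xp_y}\,\ip{z_i^x}{r_i^y}]_{x,y}
\]
for $1\le i\le n$. These functions are affine in $\Gamma$.

Since $|\varphi(\Gamma)|\le\tr\Gamma$ for all $\Gamma\succeq0$, the gradient of $\varphi$ has norm at most one. For $i\ge1$ we have $\Omega_i=X_i^\top\Gamma X_i'$, where $X_i$ selects the indices $(x,i)$. Column $y$ of $X_i'$ has the entry $\sqrt{p_y}B_{ik}$ at index $k$ and the entry $-H_{ij}(y)$ at index $(y,j)$. The former entries form a rank-one matrix of norm at most one. The latter form orthogonal columns of length at most two. Thus $\|X_i\|\le1$ and $\|X_i'\|\le3$.

Set $\Lambda=90\kappa^4/\eps$ and $R=d+4\kappa^2$, and consider the concave function
\[
g(\Gamma)=\varphi(\Gamma)-\Lambda\sum_{i=0}^n\|\Omega_i(\Gamma)\|_1\qquad\text{on }\{\Gamma\succeq0:\tr\Gamma\le R\}.
\]
For any $\zeta$, the Gram matrix of the $\theta_k$ and the $\sqrt{p_x}\,a_i^x$ is feasible. By \eqref{eq:cross}, it has $\Omega_i=0$ for all $i$. Hence $\max g\ge V(p)$.

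We use the smoothed sign $\operatorname{sg}(A)=A(A^\top A+\nu^2I)^{-1/2}$, where $\nu=\eps/(\Lambda(n+1)|J|)$. For a square matrix $A$ of order at most $|J|$, its singular values show that
\begin{equation}\label{eq:sg}
\|\operatorname{sg}(A)\|\le1,\qquad\operatorname{sg}(A)\bullet A\ge\|A\|_1-\nu|J| .
\end{equation}

\medskip\noindent{\bf Step 2: Rounding.}
Given $\Gamma$, define
\begin{gather*}
\alpha_i=\sum_xp_xz_i^x(z_i^x)^\top,\qquad\beta_i=\sum_xp_xr_i^x(r_i^x)^\top,\qquad\Pi_i=\tfrac12\big(I+\operatorname{sg}(\alpha_i-\beta_i)\big),\\
e(x)=\|\Omega_0\|_1+\sum_{i=1}^n\big(\ip{z_i^x}{(I-\Pi_i)z_i^x}+\ip{r_i^x}{\Pi_ir_i^x}\big),\\
\ell(x)=\max\{-9\kappa^2,\ f(z^x,\gamma')-\eps-\Lambda e(x)\}.
\end{gather*}

\begin{lemma}\label{lem:round}
There is an information structure $\zeta$ with $w(\zeta,x)\ge\ell(x)$ for all $x$. Moreover, $\sum_xp_x\ell(x)\ge g(\Gamma)-2\eps$.
\end{lemma}
\begin{proof}
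Let $\sigma_k$ be the singular values of the matrix $(\theta'_1,\dots,\theta'_d)$. Its polar decomposition gives orthonormal vectors $\theta_k$ with
\[
\sum_k\|\theta_k-\theta_k'\|^2=\sum_k(1-\sigma_k)^2\le\sum_k|1-\sigma_k^2|=\|\Omega_0\|_1 .
\]
Thus $\|\gamma-\gamma'\|^2\le\|\Omega_0\|_1$ for $\gamma=B\theta$. Embed $\R^J$ as the first summand of $\R^J\oplus\R^J$. Since $0\preceq\Pi_i\preceq I$, the matrix
\[
P_i=\begin{bmatrix}\Pi_i&(\Pi_i-\Pi_i^2)^{1/2}\\(\Pi_i-\Pi_i^2)^{1/2}&I-\Pi_i\end{bmatrix}
\]
is an orthogonal projection. Let $\zeta$ be given by Lemma \ref{lem:proj}. As $\gamma'+G(x)z^x=z^x+r^x$,
\[
z^x-P(\gamma+G(x)z^x)=\big[(I-P)z^x-Pr^x\big]-P(\gamma-\gamma').
\]
The bracket has squared norm $e(x)-\|\Omega_0\|_1$, so the left side has squared norm at most $2e(x)$. Comparing with \eqref{eq:bne} yields $\|a^x-z^x\|\le2\kappa\sqrt{2e(x)}$. The distance between $(a^x,\gamma)$ and $(z^x,\gamma')$ is then at most $3\kappa\sqrt{e(x)}$. By \eqref{eq:lip},
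\[
|w(\zeta,x)-f(z^x,\gamma')|\le18\kappa^2\sqrt{e(x)}+9\kappa^2e(x)\le\eps+\Lambda e(x).
\]
This proves the first claim.

For the second, the Powers--St{\o}rmer inequality \cite{PS} states that $\|\alpha^{1/2}-\beta^{1/2}\|_F^2\le\|\alpha-\beta\|_1$ for $\alpha,\beta\succeq0$. With \eqref{eq:sg} it gives
\[
(I-\Pi_i)\bullet\alpha_i+\Pi_i\bullet\beta_i\le\tfrac12\big(\tr\alpha_i+\tr\beta_i-\|\alpha_i-\beta_i\|_1\big)+\nu|J|\le\|\alpha_i^{1/2}\beta_i^{1/2}\|_1+\nu|J| .
\]
Let $A$ and $A'$ have columns $\sqrt{p_x}\,z_i^x$ and $\sqrt{p_x}\,r_i^x$. Then $\alpha_i=AA^\top$, $\beta_i=A'A'^\top$ and $\Omega_i=A^\top A'$. By polar decomposition, $\|\alpha_i^{1/2}\beta_i^{1/2}\|_1=\|\Omega_i\|_1$. Summing over $i$ gives $\sum_xp_xe(x)\le\sum_{i=0}^n\|\Omega_i\|_1+\eps/\Lambda$, as required.
\end{proof}

\noindent{\bf Step 3: Polynomially many iterations.}
We use the matrix multiplicative weights bound \cite{AK} in the following form. Let $S_1,\dots,S_N$ be symmetric matrices of order $D\ge2$ and norm at most one, chosen adaptively, with $N\ge\ln D$. Put $\eta=\sqrt{(\ln D)/N}$, and let $\Sigma_j$ be $\exp(\eta\sum_{l<j}S_l)$ divided by its trace. Then
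\begin{equation}\label{eq:mmw}
\frac1N\sum_jS_j\bullet\Sigma_j\ge\lambda_{\max}\Big(\frac1N\sum_jS_j\Big)-2\eta .
\end{equation}
This follows from the Golden--Thompson inequality and $e^{\eta S}\preceq(1+\eta^2)I+\eta S$.

The function $g$ is the minimum of the affine functions $g_Y=\varphi-\Lambda\sum_iY_i\bullet\Omega_i$ over $\|Y_i\|\le1$. By Step 1, their symmetric gradients have norm at most $C=1+(3n+1)\Lambda$. Apply \eqref{eq:mmw} with $D=|J|+1$ and $N=\lceil(2RC/\eps)^2\ln D\rceil$. In round $j$, let $\Gamma_j$ be $R$ times the $J\times J$ block of $\Sigma_j$. Take $Y_i^j=\operatorname{sg}(\Omega_i(\Gamma_j))$ and $S_j=(\nabla g_{Y^j}/C)\oplus0$. By concavity, \eqref{eq:sg} and \eqref{eq:mmw}, the average $\bar\Gamma$ of the $\Gamma_j$ satisfies
\[
g(\bar\Gamma)\ge\frac1N\sum_jg_{Y^j}(\Gamma_j)-\eps\ge\max_\Gamma\frac1N\sum_jg_{Y^j}(\Gamma)-2\eps\ge V(p)-2\eps .
\]
Lemma \ref{lem:round} now gives a vector $\ell$ with $|\ell(x)|\le9\kappa^2$ and $\sum_xp_x\ell(x)\ge V(p)-4\eps$, which is dominated by the values of one information structure. For uniform $p$, its average is within $4\eps$ of $\Vavg$.

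For $\Vmin$, apply \eqref{eq:mmw} again with diagonal matrices of order $2^m$, for $\lceil m(18\kappa^2/\eps)^2\rceil$ rounds. We may assume $m\ge1$. In round $j$, run the procedure above with $p$ equal to the diagonal of $\Sigma_j$, obtain $\ell_j$, and set $S_j=-\operatorname{diag}(\ell_j)/(9\kappa^2)$. Since $V(p)\ge\Vmin$ for every $p$, the average $\bar\ell$ satisfies $\min_x\bar\ell(x)\ge\Vmin-5\eps$. A publicly announced uniform lottery over the corresponding structures is itself an information structure, and its values are at least $\bar\ell(x)$. Hence $\min_x\bar\ell(x)\le\Vmin$.

\medskip\noindent{\bf Step 4: Space.}
Let ``poly'' denote a polynomial in the input length, $\kappa$ and $1/\eps$. The algorithm is a sequence of poly steps on matrices of order $2^{\mathrm{poly}}$. Each step consists of entrywise operations, sums, products, inverses, exponentials or square roots, and the last step takes an average or a minimum. All exponents have norm at most poly. Consequently the weights $p_x$ and the eigenvalues of $\bar\Gamma$ are at least $2^{-\mathrm{poly}}$, and so is $\nu$. Every step is therefore Lipschitz with constant $2^{\mathrm{poly}}$ near its exact input. Performing each step to accuracy $2^{-\mathrm{poly}}$ makes the final error exponentially small.

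These matrix operations, including approximate spectral decomposition, are in NC \cite[Section 2.4]{JJUW}. On matrices of order $2^{\mathrm{poly}}$, they have polynomial-space uniform circuits of polynomial depth. So does a composition of poly many of them. Such circuits can be evaluated in polynomial space \cite{Borodin}. \qed

\end{document}
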